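\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On raw binomial moments and Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R$ have the binomial distribution $\text{B}(n,p)$ with $0<p<1$.
Using only a change of the parameter $p$ and Jensen's inequality, we determine
$\mathbb{E}(R^k)$ within a factor of $1/p$ for all positive integers $n$ and $k$.
This gives a short and effective proof of Lepp\"al\"a's asymptote for
$n/k \to \beta > 0$, with a factor missing from its printed constant restored.
\end{abstract}

\section{Introduction}

An urn holds $n$ balls, each of them red with probability $p \in (0,1)$
independently of the others, so that the number $R$ of red balls has the
distribution $\text{B}(n,p)$. As Ahle \cite{ahle} observes, the chance of seeing
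nothing but red in $k$ draws with replacement is $\mathbb{E}(R^k)/n^k$, where
\begin{equation} \label{sum}
\mathbb{E}(R^k) = \sum_{i=0}^n \binom{n}{i} p^i (1-p)^{n-i}\, i^k
\end{equation}
is the raw moment of order $k$. The immediate bounds
$(np)^k \le \mathbb{E}(R^k) \le n^k$ are exponentially far apart. Another upper
bound comes from the fact that $x^k e^{-tx}$, $x \ge 0$, peaks at $x = k/t$:
\begin{equation} \label{mgf}
\mathbb{E}(R^k) \le \Big(\frac{k}{et}\Big)^{\!k}\, \mathbb{E}(e^{tR})
= \Big(\frac{k}{et}\Big)^{\!k} (1-p+pe^t)^n \qquad (t>0)\,.
\end{equation}
This standard estimate is the starting point of Ostrovsky and Sirota
\cite{ostrovsky} for Poisson variables, and of Ahle \cite{ahle} for a class that
includes the binomial ones.

Lepp\"al\"a \cite{leppala} found the exponential rate of $\mathbb{E}(R^k)/k^k$ when
$n/k \to \beta > 0$. That proof expands the moment in Stirling numbers of the second
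kind, and combines Temme's uniform asymptotics for them with logarithmic concavity
and Laplace's method. It leaves the speed of convergence open. Two classical routes
are also available. One can locate the largest term of \eqref{sum} and estimate it
with Stirling's formula, as is done for the Poisson lower bound in \cite{ostrovsky}.
Or one can read $\mathbb{E}(R^k)/k!$ as a coefficient of $(1-p+pe^z)^n$ and invoke
the asymptotics of large powers, which give even an asymptotic equivalent but rest
on contour integration \cite[Section VIII.8]{flajolet} or on a local limit theorem
\cite{fernandez}.

Here we show directly that, for a suitable $t$, the bound \eqref{mgf} is too large
by a factor of at most $1/p$. No factorial or individual probability is estimated,
no sum is split, and no limit theorem is used. Besides Jensen's inequality, we need
only the mean and the variance of a binomial variable.

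\begin{theorem} \label{main}
Fix $0<p<1$, and let $W_0$ be the inverse of $xe^x$ on $(0,\infty)$, the principal
branch of the Lambert function. For $\beta > 0$ put
\[
w = W_0\Big(\frac{e^{-1/\beta}(1-p)}{\beta p}\Big)\,, \quad
\chi = \frac{1}{\beta} + w\,, \quad
\tau = \frac{\beta}{1-p}\Big(\frac{1}{1+\beta w} - p\Big)\,,
\]
\begin{equation} \label{Psi}
\Psi(\beta) = \frac{(1-p+pe^{\chi})^{\beta}}{e\chi}
= \frac{p^{\tau}}{e} \cdot
\frac{\beta^{\beta}(e^{\chi}-1)^{\tau}}{\tau^{\tau}(\beta-\tau)^{\beta-\tau}\chi}\,.
\end{equation}
Then for all positive integers $n$ and $k$,
\begin{equation} \label{bounds}
p\, k^k\, \Psi(n/k)^k \le \mathbb{E}(R^k) \le k^k\, \Psi(n/k)^k \,.
\end{equation}
In particular, if $k \to \infty$ and $n = \beta k + o(k)$ with $\beta>0$ fixed, then
\begin{equation} \label{asymptote}
\mathbb{E}(R^k) = k^k \big(\Psi(\beta) + o(1)\big)^k \,,
\end{equation}
and the term $o(1)$ is $O(1/k + \lvert n/k - \beta \rvert)$.
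\end{theorem}

The asymptote \eqref{asymptote} is \cite[Theorem 1]{leppala}, with the same $\chi$
and $\tau$ and with one necessary correction: the constant printed there lacks the
factor $p^{\tau}/e$ of \eqref{Psi}. The corresponding terms $\tau \log p - 1$ do
appear in the exponent $\psi(\tau)$ maximized in that paper's proof, so \eqref{Psi}
is the constant its argument leads to. Without the factor the statement is false.
For $p = 1/2$ and $n = k$ the printed constant is about $2.66$, which contradicts
$\mathbb{E}(R^k) \le n^k$. In this case \eqref{Psi} gives
$1/(2eW_0(1/e)) \approx 0.66$, in agreement with Kot\v{e}\v{s}ovec's earlier
asymptotic formula for $\sum_i \binom{n}{i} i^n$ \cite{oeis}.

\section{Proof of the bounds and the asymptote}

The loss in \eqref{mgf} will turn out to be an expectation of the following form.
To bound it we use Jensen's inequality with a weight, a familiar device discussed
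for instance by Merhav \cite[Section 2]{merhav}. Merhav also derives lower bounds
for binomial moments, from the moment generating function at negative arguments
\cite[Example 6]{merhav}.

\begin{lemma} \label{jensen}
If a random variable $Y \ge 0$ has mean one and finite variance, then for all
$k \ge 1$,
\[
e^{-k \Var(Y)} \le \mathbb{E}\big( (Ye^{1-Y})^k \big) \le 1 \,.
\]
\end{lemma}
\begin{proof}
The upper bound holds because $0 \le Y \le e^{Y-1}$. As $Y \ge 0$ and
$\mathbb{E}(Y) = 1$, the map $Z \mapsto \mathbb{E}(YZ)$ is itself an expectation.
Jensen's inequality, first for $x^k$ under $\mathbb{E}$ and then for $e^x$ under
this weighted expectation, gives
\[
\mathbb{E}\big( (Ye^{1-Y})^k \big) \ge \big( \mathbb{E}(Ye^{1-Y}) \big)^k
\ge e^{k\,\mathbb{E}(Y(1-Y))} = e^{-k\Var(Y)} \,. \qedhere
\]
\end{proof}

To reach the lemma we apply the exponential change of measure known from Cram\'er's
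work on large deviations \cite{cramer}, which for a binomial variable merely
replaces $p$ by another probability $r$. The number $\chi$ is the parameter that
places the new mean $nr$ exactly at the peak $k/\chi$ of $x^k e^{-\chi x}$.

\begin{proof}[Proof of Theorem \ref{main}]
For any $\beta > 0$, write $M = 1-p+pe^{\chi}$ and $r = pe^{\chi}/M$, so that
$1-r = (1-p)/M$. The definition of $w$ says that $1-p = \beta w\, pe^{\chi}$, and
therefore
\begin{equation} \label{r}
1/r = 1 + \beta w = \beta\chi \,.
\end{equation}

To prove \eqref{bounds}, take $\beta = n/k$ and use the first expression in
\eqref{Psi}. Let $X$ have the distribution $\text{B}(n,r)$ and set $Y = X/(nr)$.
Then $Y$ has mean one, and by \eqref{r}
\[
X = \frac{kY}{\chi}\,, \qquad \Var(Y) = \frac{1/r-1}{n} = \frac{w}{k}\,.
\]
Since $p^i(1-p)^{n-i} = M^n e^{-\chi i}\, r^i (1-r)^{n-i}$, the sum \eqref{sum} is
\[
\mathbb{E}(R^k) = M^n\, \mathbb{E}\big( X^k e^{-\chi X} \big)
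= \underbrace{M^n \Big(\frac{k}{e\chi}\Big)^{\!k}}_{=\,k^k \Psi(n/k)^k}
\mathbb{E}\big( (Ye^{1-Y})^k \big) \,.
\]
By Lemma \ref{jensen} the last expectation lies between $e^{-w}$ and $1$. Moreover
$e^{-w} \ge p$, because
\[
e^w - 1 \le we^w = \frac{e^{-1/\beta}}{\beta} \cdot \frac{1-p}{p}
\le \frac{1}{p} - 1 \,.
\]
This proves \eqref{bounds}.

Taking $k$-th roots in \eqref{bounds} gives \eqref{asymptote} together with its
error term, since $p^{1/k} = 1 + O(1/k)$ and $\Psi$, like $W_0$, is differentiable
on $(0,\infty)$.

Finally, we check that the two expressions in \eqref{Psi} agree for every
$\beta > 0$. By \eqref{r} we have $\tau = \beta(r-p)/(1-p)$, whence
\[
\beta - \tau = \frac{\beta(1-r)}{1-p} = \frac{\beta}{M} > 0\,, \qquad
\tau = \frac{\beta}{M}(M-1) = \frac{\beta}{M}\, p(e^{\chi}-1) > 0\,.
\]
Thus $\tau^{\tau}(\beta-\tau)^{\beta-\tau} = (\beta/M)^{\beta} p^{\tau}(e^{\chi}-1)^{\tau}$,
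and the second expression reduces to $M^{\beta}/(e\chi)$, which is the first.
\end{proof}

\end{document}
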